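\documentclass[fleqn,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}

\title{Stability of a Distributed Kiefer-Wolfowitz Algorithm:\\ Growth Thresholds and Covering Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast a concave function may grow before the distributed Kiefer-Wolfowitz algorithm becomes unstable. The critical exponent is $1+1/r$, where $r$ is the largest number of consecutive steps at which some agent experiments, and the logarithmic correction is also found. Any fixed cap on the updates removes the instability.
\end{abstract}

\section{Introduction}

A team of $K\geq 2$ agents looks for the maximizer of a concave function $f$. Each agent controls one variable, sees noisy values of $f$, and sends no messages. In the algorithm of Walrand \cite{W20}, which builds on \cite{KW52} and \cite{S92}, an agent periodically reads $f$, perturbs its variable, reads $f$ again, and moves in proportion to the difference quotient. Walrand proves convergence for a common period and arbitrary phases, provided that $f$ is globally Lipschitz. That hypothesis excludes quadratics. How fast may $f$ grow, and does the answer depend on the timing of the agents?

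The answer depends on the timing through one number. Let $r$ be the length of the longest string of consecutive steps at each of which some agent experiments. For smooth functions that grow like $|x|^p$, with $1\leq p\leq2$, convergence is guaranteed exactly when $p\leq1+1/r$. Thus, shifting the clock of one agent by one step can destabilize the algorithm on a quadratic. The agents may have different periods, and then $r$ is an arithmetic quantity. It is infinite exactly when the schedules form a covering system of congruences in the sense of Erd\H{o}s.

The cause is the effect singled out in \cite{W20}: an update that falls between two readings of another agent enters the estimate of that agent. The resulting update may in turn enter the estimate of a third agent, and each link of this chain multiplies the error by a gradient. Near the threshold, the relative sizes of the updates are not known in advance to be square-summable, so that the usual supermartingale argument does not apply directly. The main technical step is to show that the variables grow subexponentially and then to improve that bound until they are bounded.

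The closest earlier results concern methods that use one observation per step. The residual-feedback method \cite{Z20} and its asynchronous version \cite{S21} also pass each update into later estimates, and both papers control this with a global Lipschitz constant. Lauand and Meyn \cite{LM26} prove that single-observation simultaneous perturbation can diverge on a quadratic. They stabilize it with an exploration amplitude that depends on the whole vector of variables, which our agents do not know. Clipping is a familiar stabilizer for stochastic gradients (e.g., \cite{MJ21}); we show that it also works when the errors feed on one another. We know of no earlier sharp growth condition for the algorithm of \cite{W20}, nor of any that depends on the schedule.

\section{Algorithm and Results}

Call $f:\mathbb{R}^K\to\mathbb{R}$ \emph{admissible} if it is concave, has a unique maximizer $x^*$, and has a Lipschitz gradient. We write $|\cdot|$ for the Euclidean norm and $f_k$ for the $k$th partial derivative.

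Agent $k$ has an integer period $\tau_k\geq2$ and a phase $p_k\in\{0,\ldots,\tau_k-1\}$. The initial vector $x(0)$ is deterministic. For $n\geq0$ and $t=n\tau_k+p_k$,
\begin{align}
x_k(t+1)&=x_k(t)+a_k(n)\epsilon(n) &&\text{(experiment)},\label{e.exp}\\
x_k(t+2)&=x_k(t)+\gamma(n)g_k(n) &&\text{(update)},\label{e.upd}
\end{align}
and $x_k$ does not change at other steps. Here
\begin{align}
&g_k(n)=\frac{f(x(t+1))-f(x(t))+\eta_k(n)}{a_k(n)\epsilon(n)},\\
&\gamma(n)=\bar\gamma\,(n+1)^{-c},\quad \epsilon(n)=\bar\epsilon\,(n+1)^{-b},\quad \bar\gamma,\bar\epsilon,b>0,\quad b+\tfrac12<c\leq1.
\end{align}
The signs $a_k(n)$ are uniform on $\{-1,1\}$. The noises $\eta_k(n)$ have mean zero and uniformly bounded variances. All these random variables are independent. With equal periods, this is the algorithm of \cite{W20}, up to an indexing convention.

An integer $t$ is \emph{busy} if $t\equiv p_k \pmod{\tau_k}$ for some $k$. Let $r\in\{1,2,\ldots,\infty\}$ be the largest number of consecutive busy integers. With the convention $1/\infty=0$, define
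\begin{equation}
\theta=c-b\in(\tfrac12,1),\qquad \Gamma(R)=R^{1/r}(\log R)^{\theta+b/r}.
\end{equation}

\begin{thm}\label{T1}
(a) If $f$ is admissible and $|\nabla f(x)|=o(\Gamma(|x|))$ as $|x|\to\infty$, then $x(t)\to x^*$ almost surely, for every $x(0)$.

(b) Assume that $r\geq2$ and that the noises are uniformly bounded (possibly zero). There is an admissible $f$ with $|\nabla f(x)|=O(\Gamma(|x|))$, and a nonempty open set of initial vectors, for which $|x(t)|\to\infty$ whatever the signs and noises. This $f$ is smooth and strictly concave, with bounded second and third derivatives.
\end{thm}

When $r=1$, every admissible function satisfies the hypothesis of (a). The next result shows that, above the critical exponent, neither a good initial vector nor a small $\bar\gamma$ rules out divergence.

\begin{thm}\label{T2}
Let $1/r<q\leq1$ and let the noises be Gaussian with a common positive variance. For Lebesgue-almost every positive definite matrix $Q$, the algorithm applied to
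\[
f(x)=-(1+x'Qx)^{(1+q)/2}
\]
satisfies $\Pr(|x(t)|\to\infty)>0$ for every $x(0)$. If no two agents ever experiment at the same step, this holds for every positive definite $Q$ with no zero entry.
\end{thm}

For instance, take two agents with period $4$, Gaussian noise, and $f(x)=-(x_1^2+x_1x_2+x_2^2)$. With phases $(0,0)$ or $(0,2)$, they converge almost surely. With phases $(0,1)$, they diverge with positive probability, even if they start at the maximizer.

There is a remedy that requires no knowledge of $f$ or of the other agents.

\begin{thm}\label{T3}
Fix any $\ell>0$, let $\chi(y)=\max\{-\ell,\min\{\ell,y\}\}$, and replace (\ref{e.upd}) by
\[
x_k(t+2)=x_k(t)+\chi(\gamma(n)g_k(n)).
\]
For all periods and phases, every admissible $f$ and every $x(0)$, almost surely the cap acts only finitely often and $x(t)\to x^*$.
\end{thm}

Comparing $R^q$ with $\Gamma(R)$ in Theorem \ref{T1} gives the critical exponent.

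\begin{cor}
Let $0\leq q\leq1$ and let the noises be uniformly bounded. The algorithm (\ref{e.exp})-(\ref{e.upd}) converges almost surely, from every $x(0)$ and for every admissible $f$ with $|\nabla f(x)|=O(|x|^q)$ at infinity, if and only if $q\leq1/r$.
\end{cor}

Here is what the corollary says about particular schedules.
\begin{itemize}
\item With a common period, $r$ is the length of the longest cyclic string of occupied phases. It is infinite if all the phases are occupied.
\item With pairwise coprime periods, the Chinese remainder theorem gives a $t$ with $t+k\equiv p_k\pmod{\tau_k}$ for all $k$. Hence $r\geq K$ whatever the phases, and $r=K$ if all the periods exceed $K$.
\item Crittenden and Vanden Eynden \cite{CV70} prove that $K$ arithmetic progressions that cover $2^K$ consecutive integers cover all the integers. Hence the critical value of $q$ is either $0$ or at least $1/(2^K-1)$. The latter value is attained by $\tau_k=2^k$, $p_k=2^{k-1}$.
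\item Hough \cite{H15} proves that a covering system with distinct moduli has a modulus at most $10^{16}$. Hence the critical value is positive whenever the periods are distinct and large enough, whatever the number of agents.
\end{itemize}

\section{Proof Outline}

Assume without loss of generality that $x^*=0$. Let $P$ be the least common multiple of the periods. A \emph{run} is a maximal string of consecutive busy integers $t\geq0$. Let $S_t=\{k: t\equiv p_k \pmod{\tau_k}\}$. For $t=n\tau_k+p_k$, write $a_{k,t},\eta_{k,t},\gamma_{k,t},\epsilon_{k,t}$ for $a_k(n),\eta_k(n),\gamma(n),\epsilon(n)$, and let $\lambda_{k,t}=\gamma_{k,t}/\epsilon_{k,t}$. Up to bounded factors, these three gains equal
\[
\gamma_t=(t+1)^{-c},\qquad \epsilon_t=(t+1)^{-b},\qquad \lambda_t=(t+1)^{-\theta}.
\]
Define vectors $v_t$ and $w_t$, with zero components outside $S_t$, by
\begin{equation}\label{e.w}
v_{k,t}=a_{k,t}\epsilon_{k,t},\qquad w_{k,t}=\lambda_{k,t}a_{k,t}(\Delta_t+\eta_{k,t}),\qquad \Delta_t=f(x(t+1))-f(x(t)).
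\end{equation}
The algorithm then reads
\begin{equation}\label{e.z}
x(t+1)=z_t+v_t,\qquad z_{t+1}=z_t+d_t,
\end{equation}
where $d_t=w_t$, or $d_{k,t}=\chi(w_{k,t})$ in the capped version. Initially $z_{-1}=z_0=x(0)$ and $v_{-1}=d_{-1}=0$. Let $\F_t$ be generated by the signs and noises with time index at most $t$, so that $z_t$ and $x(t)$ are $\F_{t-1}$-measurable. Put
\[
R_t=1+|z_t|,\qquad u_t=\log R_t,\qquad \xi_t=|w_t|/R_t,\qquad V_t=\xi_t^2+E[\xi_t^2\mid\F_{t-1}].
\]
Fix $\delta>0$. To account for the different periods, let $\|y\|^2=\sum_k\tau_k^{1-c}y_k^2$ and
\[
D(y)=\max\{\|y\|-\delta,0\},\qquad W=1+D^2,\qquad U=\log W,\qquad \psi=D/W.
\]

The Appendix establishes three facts under the hypotheses of Theorem \ref{T1}(a) or Theorem \ref{T3}. Almost surely, for all large $t$ and all large multiples $s$ of $P$,
\begin{align}
&d_t=w_t\quad\text{and}\quad u_t=o(t),\label{e.A}\\
&V_t\leq C(u_t/t)^{2\theta}+\zeta_t,\quad\text{where }\zeta_t\geq0,\ \textstyle\sum_t\zeta_t<\infty,\label{e.B}\\
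&U(z_{s+P})\leq U(z_s)-\beta\gamma_s\psi(z_s)+X_{s+P}-X_s+C\gamma_s^2+C\sum_{t=s}^{s+P-1}V_t.\label{e.C}
\end{align}
Here $\beta>0$, and $C$ denotes finite constants, which in almost sure statements may depend on the sample path. The process $X_t$ satisfies $|X_t|\leq C(1+\sum_{i<t}V_i)$, and it converges if $\sum_iV_i<\infty$.

These facts imply convergence, as follows. By (\ref{e.A}) and (\ref{e.B}), $\xi_t\to0$, so that $u_{t+1}-u_t\to0$. Also, $U(z_t)\geq2u_t-C$. Summing (\ref{e.C}) therefore gives, for all $t$,
\[
u_t\leq C+C\sum_{1\leq i<t}(u_i/i)^{2\theta}.
\]
Choose $\alpha>0$ with $2\theta(1-\alpha)>1$. Because $2\theta>1$ and $u_i/i\to0$, the right side is at most $C'+\alpha\sum_{1\leq i<t}u_i/i$. Gronwall's inequality gives $u_t\leq C'\prod_{1\leq i<t}(1+\alpha/i)=O(t^\alpha)$. Now (\ref{e.B}) shows that $\sum V_t<\infty$, so that $X_t$ converges.

Returning to (\ref{e.C}), we see that $U(z_{nP})$ has a finite limit and that $\sum_n\gamma_{nP}\psi(z_{nP})<\infty$. As $\sum_n\gamma_{nP}=\infty$, the limit is zero. In particular $z_t$ is bounded, so that $w_t\to0$ and $\limsup\|z_t\|\leq\delta$. Taking $\delta=1,1/2,1/3,\ldots$ and using $v_t\to0$ proves Theorems \ref{T1}(a) and \ref{T3}.

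For divergence, the key observation is that the agents of $S_t$ all multiply the same number $\Delta_t$. When that number is large, $w_t$ is nearly parallel to one of countably many directions that are known in advance. For a generic $Q$, no two of these directions are $Q$-orthogonal, so that no link of the chain is lost to cancellation. Theorems \ref{T1}(b) and \ref{T2} are derived from this observation at the end of the Appendix.

\section{Conclusions}

The growth that the distributed Kiefer-Wolfowitz algorithm tolerates is set by the longest run in its schedule. A gradient of order $o(\Gamma)$ is always safe and, when $r\geq2$, one of order $\Gamma$ is not. A cap on the updates makes every schedule safe. For polynomial gains, Theorem \ref{T1}(a) also dispenses with the equal periods, the bounded noise, the third derivatives, and the conditions on $\gamma(n)\epsilon^2(n)$ and $\gamma(n)/\epsilon^2(n)$ in \cite{W20}.

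The proofs use only (\ref{e.w})-(\ref{e.z}), which also make sense when every $\tau_k=1$. Without noise, that case is the method of \cite{Z20} with sign perturbations and decreasing gains, so that Theorems \ref{T1} and \ref{T3} apply to it with $r=\infty$. We have not treated gains that are not polynomial or experiments that last several steps.

\section{Appendix: Proof of (\ref{e.A})-(\ref{e.C}) and of Divergence}

\subsection*{Main Steps}

The following estimate explains the form of $\Gamma$. Suppose that a run starts at time $s$, at a distance $R$ from the maximizer where the gradient has size $G$. The $j$th update of the run then has size about $\gamma_s\lambda_s^{j-1}G^j$. For finite $r$, with $\kappa=r\theta+b$,
\begin{equation}\label{e.crit}
\gamma_s\lambda_s^{r-1}\Gamma(R)^r=R\Big(\frac{\log R}{s+1}\Big)^{\kappa}.
\end{equation}
Thus $G=\Gamma(R)$ is the size at which the longest run can just sustain exponential growth.

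Lemmas \ref{L1}-\ref{L3} collect the basic estimates. Lemmas \ref{L4}-\ref{L7} prove (\ref{e.A}) and (\ref{e.B}), and Lemma \ref{L8} proves (\ref{e.C}). Lemmas \ref{L9} and \ref{L10} give conditions for escape to infinity.

\subsection*{Preliminary Calculations}

Choose $C_0$ so that $|v_t|+|v_{t-1}|\leq C_0\epsilon_t$ for all $t$. Define
\begin{align*}
&G_t=\max\{|\nabla f(y)|:\ |y-z_t|\leq|d_{t-1}|+C_0\},\\
&B_t=\lambda_tG_t(\epsilon_t+|d_{t-1}|)\,1\{t\text{ is busy}\},\qquad N_t=\lambda_t\sum_{k\in S_t}|\eta_{k,t}|.
\end{align*}
Both $G_t$ and $B_t$ are $\F_{t-1}$-measurable.

\begin{lem}\label{L1}
Almost surely $\sum N_t^2<\infty$. Moreover, with deterministic constants,
\begin{align}
&|w_t|\leq C(B_t+N_t),\qquad V_t\leq C(B_t^2/R_t^2+N_t^2+\lambda_t^2),\label{e.size}\\
&E[w_{k,t}\mid\F_{t-1}]=\gamma_{k,t}\,(f_k(z_t)+O(\epsilon_t)),\qquad k\in S_t.\label{e.mean}
\end{align}
\end{lem}

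\begin{proof}
One has $E[N_t^2\mid\F_{t-1}]\leq C\lambda_t^2$, which is summable. The points $x(t)$ and $x(t+1)$ lie in the ball that defines $G_t$, and their distance is at most $|d_{t-1}|+C_0\epsilon_t$. This gives (\ref{e.size}).

Now condition on $\F_{t-1}$, on the noises of time $t$, and on the signs of time $t$ other than $a_{k,t}$. Let $\Delta^\pm$ be the value of $\Delta_t$ when $a_{k,t}=\pm1$. The conditional mean of $w_{k,t}$ is
\begin{equation}\label{e.central}
\lambda_{k,t}(\Delta^+-\Delta^-)/2=\gamma_{k,t}\,(f_k(z_t)+O(\epsilon_t)).
\end{equation}
Indeed, $f(x(t))$ cancels, as in \cite[Lemma 5]{Z20}, and what remains is a central difference at a point within $C_0\epsilon_t$ of $z_t$.
\end{proof}

The next lemma is the tool that excludes exponential growth.

\begin{lem}\label{L2}
Let $s_1<s_2<\cdots$ be positive integers with bounded gaps. Let $\rho_j\geq1$, $\rho_*>1$, $\nu>0$, and let $h\geq0$ satisfy $h(\rho)\to0$ as $\rho\to\infty$. Assume that, for all large $j$ and all $\rho\geq\max\{\rho_j,\rho_*\}$,
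\[
\rho_{j+1}\leq\rho+\rho\,h(\rho)\big[1+((\log\rho)/s_j)^\nu\big].
\]
Then $\log\rho_j=o(s_j)$.
\end{lem}

\begin{proof}
Fix $\alpha>0$ and let $m_j=\max\{\alpha,(\log\rho_j)/s_j\}$. Apply the hypothesis with $\rho=\exp(m_js_j)$, which tends to infinity. Since
\[
\sup_{m\geq\alpha}m^{-1}\log(1+y(1+m^\nu))\to0\quad\text{as }y\downarrow0,
\]
one gets $\log\rho_{j+1}\leq m_j(s_j+1/2)$ for large $j$. Hence
\[
m_{j+1}\leq\max\Big\{\alpha,\ m_j\,\frac{s_j+1/2}{s_j+1}\Big\}.
\]
The product of these fractions is zero because the gaps are bounded. Thus $m_j=\alpha$ for all large $j$.
\end{proof}

We now introduce the functions used for divergence. They have the form
\begin{equation}\label{e.f}
f(x)=-A\,\phi\big((y_0^2+x'Qx)^{1/2}\big),\qquad \phi(y)=y\Lambda(y).
\end{equation}
For Theorem \ref{T2}, take $\Lambda(y)=y^q$ and $A=y_0=1$. For Theorem \ref{T1}(b), take $\Lambda=\Gamma$ and $y_0\geq e$ so large that $\phi$ is increasing and convex on $[y_0,\infty)$; the constant $A>0$ is chosen later. In both cases $f$ is smooth and strictly concave, with maximizer $0$. For $j=1,2,3$, its derivatives of order $j$ are $O(|x|^{1-j}\Lambda(|x|))$ at infinity. Those of orders two and three are therefore bounded, since $q\leq1$ and $r\geq2$.

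Write $\asymp$ for equality up to positive factors that are bounded above and below, independently of $A$, of time, and of the numbers $J,J'$ introduced below. For $|x|\geq2$,
\begin{equation}\label{e.grad}
-f(x)\asymp A|x|\Lambda(|x|),\qquad \nabla f(x)=-\mu(x)\,Qx/|x|\quad\text{with }\mu(x)\asymp A\Lambda(|x|).
\end{equation}

For each busy $t\geq0$, consider the vectors supported on $S_t$ with components $\pm\epsilon_{k,t}$, and those with components $\pm\lambda_{k,t}$. Let $\cD$ be the closure of the set of all their normalizations. The ratios $\epsilon_{k,t}/\epsilon_t$ and $\lambda_{k,t}/\lambda_t$ have positive limits, so that $\cD$ is countable and compact.

For fixed nonzero $x,y$, the symmetric matrices with $x'Qy=0$ form a proper subspace. Hence almost every $Q$ satisfies $x'Qy\neq0$ for all $x,y\in\cD$. If every $S_t$ has at most one element, this condition says that $Q$ has no zero entry. Fix a positive definite $Q$ that satisfies it. By compactness, there is an $\omega>0$ such that the open cones
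\[
\cC_i=\{x\neq0:\ \mathrm{dist}(x/|x|,\cD)<i\omega\},\qquad i=1,\ldots,4,
\]
satisfy
\begin{equation}\label{e.cone}
|x'Qy|\geq\omega|x||y|\quad\text{for all }x,y\in\cC_4.
\end{equation}
We use repeatedly that adding $y$ to $x$ moves the unit vector $x/|x|$ by at most $2|y|/|x|$.

\begin{lem}\label{L3}
Consider the uncapped algorithm applied to (\ref{e.f}). The following holds for every large enough $J$, independently of $A$. Let $t$ be busy and $R=|z_{t-1}|\geq J$.
\begin{itemize}
\item[(a)] If $t$ starts a run and $z_{t-1}\in\cC_3$, then $|\Delta_t|\asymp A\epsilon_t\Lambda(R)$.
\item[(b)] If $z_{t-1}\in\cC_3$, $w_{t-1}\in\cC_1$ and $J\leq|w_{t-1}|\leq R/J$, then $|\Delta_t|\asymp A|w_{t-1}|\Lambda(R)$.
\item[(c)] If $|w_{t-1}|\geq JR$, then $|\Delta_t|\asymp A|z_t|\Lambda(|z_t|)$.
\item[(d)] If $J|\eta_{k,t}|<|\Delta_t|$ for all $k\in S_t$, then $w_t\in\cC_1$ and $|w_t|\asymp\lambda_t|\Delta_t|$.
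\end{itemize}
\end{lem}

\begin{proof}
The displacement $x(t+1)-x(t)$ equals $v_t$ in case (a) and $w_{t-1}+v_t-v_{t-1}$ in case (b). For large $J$, it belongs to $\cC_2$ and its norm is $\asymp\epsilon_t$ or $\asymp|w_{t-1}|$, respectively. The segment from $x(t)$ to $x(t+1)$ is within $(1+C_0)R/J$ of $z_{t-1}$. It therefore lies in $\cC_4$, and its points have norms in $[R/2,2R]$. The mean value theorem, (\ref{e.grad}) and (\ref{e.cone}) give (a) and (b).

In case (c), $|x(t)|\asymp R$ and $|x(t+1)|\asymp|z_t|\geq(J-1)R$. Since $\Lambda$ is increasing, (\ref{e.grad}) gives $|f(x(t))|\leq(C/J)|f(x(t+1))|$, and (c) follows.

In case (d), $w_{k,t}$ differs from $\lambda_{k,t}a_{k,t}\Delta_t$ by a relative error of at most $1/J$, for each $k\in S_t$.
\end{proof}

\subsection*{Proofs of the Main Steps}

In Lemmas \ref{L4}-\ref{L8}, $f$ is again a general admissible function. We begin with the situation where the amplification along a link becomes small.

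\begin{lem}\label{L4}
With or without the cap, if $\lambda_tG_t\to0$ almost surely, then (\ref{e.A}) and (\ref{e.B}) hold.
\end{lem}

\begin{proof}
Since $|d_{t-1}|\leq|w_{t-1}|$, (\ref{e.size}) gives, for large $t$,
\[
|w_t|\leq\tfrac12|w_{t-1}|+C\gamma_tG_t+CN_t.
\]
The last two terms tend to zero, and so does $w_t$. Consequently the cap eventually does not act and $R_t=O(t)$, which proves (\ref{e.A}). Moreover, $R_{t-1}/R_t\to1$, and $G_t\leq CR_t$ because the gradient is Lipschitz. Dividing the inequality by $R_t$ gives $\xi_t\leq\frac34\xi_{t-1}+C(\gamma_t+N_t)$ for large $t$, so that $\sum\xi_t^2<\infty$. Finally, $B_t/R_t\leq C\gamma_t+\xi_{t-1}$ for large $t$. By (\ref{e.size}), $\sum V_t<\infty$.
\end{proof}

The cap produces that situation.

\begin{lem}\label{L5}
Under the hypotheses of Theorem \ref{T3}, $\lambda_tG_t\to0$ almost surely.
\end{lem}

\begin{proof}
Condition as in the proof of (\ref{e.central}). Because $\chi$ is odd, nondecreasing and $1$-Lipschitz, the conditional mean of $d_{k,t}$ is
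\[
\tfrac12\big[\chi(\lambda_{k,t}(\Delta^++\eta_{k,t}))-\chi(\lambda_{k,t}(\Delta^-+\eta_{k,t}))\big]=\pi\,\gamma_{k,t}\,(f_k(z_t)+O(\epsilon_t))
\]
for some random $\pi\in[0,1]$. Its product with $f_k(z_t)$ is at least $-C\gamma_t\epsilon_t^2$.

Let $F=f(0)-f\geq0$. The steps $d_t$ are bounded and $\nabla f$ is Lipschitz, so that
\[
E[F(z_{t+1})\mid\F_{t-1}]\leq F(z_t)+C
\]
with a deterministic $C$. Choose $1<\nu<2\theta$. Then $t^{-\nu}F(z_t)+C\sum_{i\geq t}i^{-\nu}$ is a nonnegative supermartingale, and hence $F(z_t)=O(t^\nu)$ almost surely. If $L$ is the Lipschitz constant of the gradient, then $|\nabla f|^2\leq2LF$. Therefore $G_t\leq|\nabla f(z_t)|+C=O(t^{\nu/2})=o(1/\lambda_t)$.
\end{proof}

For the next two lemmas, let $\bar G(\rho)=1+\max_{|y|\leq4\rho}|\nabla f(y)|$. The hypothesis of Theorem \ref{T1}(a) implies that $\bar G(\rho)=o(\Gamma(\rho))$.

\begin{lem}\label{L6}
Under the hypotheses of Theorem \ref{T1}(a) with $r=\infty$, $\lambda_tG_t\to0$ almost surely.
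\end{lem}

\begin{proof}
Let $\rho_t=\max_{i\leq t}R_i$ and $\rho\geq\max\{\rho_t,C_0,2\}$. Then $|d_{t-1}|\leq2\rho$ and $G_t\leq\bar G(\rho)$. Once $N_t\leq1$, (\ref{e.size}) gives
\[
|w_t|\leq C(\lambda_t\bar G(\rho)\rho+1)\leq\rho\,h(\rho)\big[1+((\log\rho)/t)^\theta\big],
\]
where $h(\rho)=C\bar G(\rho)/(\log\rho)^\theta+C/\rho\to0$. Since $\rho_{t+1}\leq\rho+|w_t|$, Lemma \ref{L2} gives $\log\rho_t=o(t)$. Thus $\lambda_tG_t\leq C\lambda_t(1+\log\rho_t)^\theta\to0$.
\end{proof}

When $r$ is finite, we follow the chain through each run.

\begin{lem}\label{L7}
Under the hypotheses of Theorem \ref{T1}(a) with $r<\infty$, (\ref{e.A}) and (\ref{e.B}) hold.
\end{lem}

\begin{proof}
Let $s\geq1$ start a run, so that $d_{s-1}=0$. Assume that $s$ is large enough that $N_t\leq1$ for all $t\geq s$. Put $\bar N_s=\gamma_s+N_s+\cdots+N_{s+r-1}\leq r+1$. Let $\rho\geq\max\{R_s,\rho_*\}$, where $\rho_*\geq\max\{C_0,2\}$ is a large constant, and write $\bar G=\bar G(\rho)\geq1$. We claim that, at the $j$th time $t=s+j-1$ of the run,
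\begin{equation}\label{e.chain}
B_t+|w_t|\leq C_j\big(\gamma_s\lambda_s^{j-1}\bar G^j+\bar N_s\bar G^{j-1}\big),
\end{equation}
with constants $C_j$ that do not depend on $s$, $\rho$ or $\rho_*$.

Assume this for the earlier times of the run. Their indices are at most $r-1$, so that their updates have total length at most $C\bar G^{r-1}=o(\rho)$. This is at most $\rho$ if $\rho_*$ is large. Hence $|z_t|\leq2\rho$, $|d_{t-1}|\leq\rho$ and $G_t\leq\bar G$. It follows that $B_t\leq\gamma_s\bar G+\lambda_s\bar G|d_{t-1}|$, and (\ref{e.size}) gives (\ref{e.chain}).

Now define
\[
h(\rho)=\frac{\bar G(\rho)^{r-1}}{\rho}+\frac{\bar G(\rho)^r}{\Gamma(\rho)^r},
\]
which is bounded on $[\rho_*,\infty)$ and tends to zero. By (\ref{e.crit}) and (\ref{e.chain}), throughout the run,
\begin{equation}\label{e.run}
B_t+|w_t|\leq C\rho\,h(\rho)\big[((\log\rho)/s)^\kappa+\bar N_s\big].
\end{equation}
Between runs, $B_t=0$ and $w_t=0$. Lemma \ref{L2}, applied to the starting times of the runs, gives $u_s=o(s)$ along those times.

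Next take $\rho=\max\{R_s,\rho_*\}\leq\rho_*R_s$ in (\ref{e.run}). The bracket tends to zero. Hence $R_t/R_s\to1$, uniformly for $t$ between $s$ and the start of the next run, and (\ref{e.A}) follows. Since $\kappa\geq\theta$ and $\log\rho\leq u_t+C$, (\ref{e.run}) also gives, for large $s$,
\[
B_t/R_t\leq C\big[(u_t/t)^\theta+\lambda_t+\bar N_s\big].
\]
The last two terms are square-summable, so that (\ref{e.size}) yields (\ref{e.B}).
\end{proof}

The last ingredient for convergence is the drift over one period.

\begin{lem}\label{L8}
If almost surely $d_t=w_t$ for all large $t$, then (\ref{e.C}) holds, with a process $X_t$ that has the stated properties.
\end{lem}

\begin{proof}
The function $D^2$ is the squared distance to a ball in the norm $\|\cdot\|$. Hence $W$ has a Lipschitz gradient, with $W_k(y)=2D(y)\tau_k^{1-c}y_k/\|y\|$. Also, $W(y)$ lies between two positive multiples of $(1+|y|)^2$, and $|\nabla U|\leq C\psi\leq C/(1+|y|)$. The inequality $\log(1+y)\leq y$ then gives, for large $t$,
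\begin{equation}\label{e.taylor}
U(z_{t+1})\leq U(z_t)+\nabla U(z_t)'w_t+C\xi_t^2.
\end{equation}

Define
\[
X_t=\sum_{i<t}\nabla U(z_i)'(w_i-E[w_i\mid\F_{i-1}]).
\]
The $i$th term has conditional mean zero and conditional variance at most $CV_i$. Let $\langle X\rangle_t$ be the sum of these variances for $i<t$. Almost surely, $X_t$ converges if $\langle X\rangle_\infty<\infty$, and $X_t=o(\langle X\rangle_t)$ otherwise. (See \cite[Sections 12.13-12.14]{Wi91}. The proof, by stopping $\langle X\rangle$ and Kronecker's lemma, needs only finite conditional variances.) This gives the properties of $X_t$.

Let $H^k=U_kf_k$. By concavity and uniqueness of the maximizer, as in \cite[Lemmas 6 and 7]{W20}, there is a $\beta_0>0$ such that $y'\nabla f(y)\leq f(y)-f(0)\leq-\beta_0\|y\|$ whenever $\|y\|\geq\delta$. Consequently, for all $y$,
\begin{equation}\label{e.drift}
\sum_k\tau_k^{c-1}H^k(y)\leq-2\beta_0\psi(y).
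\end{equation}

The functions $W_k$, $f_k$ and $D$ are Lipschitz and $O(1+|y|)$. Thus $H^k=W_kf_k/W$ and $\psi=D/W$ are bounded, and their Lipschitz constants on the ball of radius $(1+|y|)/2$ around $y$ are $O(1/(1+|y|))$. Using the Lipschitz bound if $\xi_t\leq1/2$ and boundedness otherwise, we see that each of them changes by at most $C\xi_t$ from $z_t$ to $z_{t+1}$.

In the following sums, $t$ ranges over $\{s,\ldots,s+P-1\}$. Agent $k$ belongs to $S_t$ for $P/\tau_k$ of these times, and its gains $\gamma_{k,t}$ add up to $P\bar\gamma\,\tau_k^{c-1}\gamma_s(1+O(1/s))$. By (\ref{e.mean}) and (\ref{e.drift}),
\begin{align*}
\sum_t\nabla U(z_t)'E[w_t\mid\F_{t-1}]&\leq\sum_t\sum_{k\in S_t}\gamma_{k,t}\big[H^k(z_t)+C\epsilon_t\psi(z_t)\big]\\
&\leq-(2P\bar\gamma\beta_0-C\epsilon_s)\gamma_s\psi(z_s)+C\gamma_s\Big(\frac1s+\sum_t\xi_t\Big).
\end{align*}
Since $c\leq1$, the last term is at most $C(\gamma_s^2+\sum_t\xi_t^2)$. Summing (\ref{e.taylor}) now gives (\ref{e.C}) with $\beta=P\bar\gamma\beta_0$.
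\end{proof}

We turn to divergence, with $f$ given by (\ref{e.f}). Fix $J$ as in Lemma \ref{L3}, with $J\geq1+e^{2P}$ and $J\geq(4P+2)/\omega$. Call the update $w_t$ \emph{small} if $|w_t|\leq|z_t|/J$, and a \emph{jump} if $w_t\in\cC_1$ and $|w_t|\geq J|z_t|$. The next two lemmas are deterministic. They concern noise sequences that satisfy, for some $\bar\eta\geq1$,
\begin{equation}\label{e.noise}
|\eta_{k,t}|\leq\bar\eta\,(t+1).
\end{equation}

\begin{lem}\label{L9}
Let $2\leq m\leq r<\infty$. The following holds for every large enough $J'$, independently of $A$. Assume that $t_0=0$ or that $t_0-1$ is not busy, that $z_{t_0}\in\cC_1$, and that (\ref{e.noise}) holds for $t\geq t_0$. Assume also that, for all $s\geq t_0$ and all $R\geq|z_{t_0}|e^{s-t_0-4P}$, the numbers $\sigma_j=\gamma_s\lambda_s^{j-1}(A\Lambda(R))^j$ satisfy
\begin{equation}\label{e.esc}
R\geq J',\qquad \sigma_1\geq J'\bar\eta\,(s+1),\qquad \sigma_{m-1}\leq R/J',\qquad \sigma_m\geq J'R.
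\end{equation}
Then $|z_t|\to\infty$.
\end{lem}

\begin{proof}
We show by induction that, in each run from time $t_0$ on, the updates with index $j<m$ are small and those with index $j\geq m$ are jumps. Let $s$ start a run and assume this for the earlier runs.

A run of length $r$ starts once every $P$ steps. Hence the jump times before $s$ include all the terms less than $s$ of a progression with difference $P$ that begins before $t_0+2P$. There are thus at least $(s-t_0)/P-2$ jumps, and at most $2P$ consecutive small updates, counting the zero ones. A jump multiplies $|z|$ by at least $e^{2P}$ and a small update multiplies it by at least $e^{-1}$. Therefore
\begin{equation}\label{e.grow}
R:=|z_s|\geq|z_{t_0}|e^{s-t_0-4P}.
\end{equation}
After a jump, the direction of $z$ is at distance less than $\omega+2/J$ from $\cD$. A small update moves it by at most $2/J$. Hence $z_s\in\cC_2$. Moreover, during up to $P$ further small updates, $z$ stays in $\cC_3$ and its norm stays in $[R/2,2R]$.

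By (\ref{e.grow}), the inequalities (\ref{e.esc}) apply. They give $A\lambda_s\Lambda(R)\geq\sigma_1\geq J'$, so that $\sigma_j$ increases with $j$. We claim that, at the $j$th time $t$ of the run, for $j\leq m$,
\[
|\Delta_t|\asymp\sigma_j/\lambda_s,\qquad w_t\in\cC_1,\qquad |w_t|\asymp\sigma_j.
\]
For $j=1$, the first relation is Lemma \ref{L3}(a). For $1<j\leq m$ and $J'$ large, the claim for the earlier indices and (\ref{e.esc}) show that the earlier updates of the run have norms in $[J,R/(2J)]$. They are small, and the first relation follows from Lemma \ref{L3}(b). In both cases $\sigma_j/\lambda_s\geq J'\bar\eta(s+1)$ and $t+1\leq P(s+1)$, so that Lemma \ref{L3}(d) applies and gives the other two relations.

By (\ref{e.esc}), the updates with $j<m$ are thus small, and the $m$th one, if there is one, is a jump. If $w_{t-1}$ is a jump of this run and $t$ is busy, then $|z_t|\geq R$, and Lemma \ref{L3}(c) gives $|\Delta_t|\geq A|z_t|\Lambda(R)/C\geq\sigma_1/C$. Lemma \ref{L3}(d) then gives $w_t\in\cC_1$ and $|w_t|\geq J'|z_t|/C$, so that $w_t$ is a jump too.

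This completes the induction. Since $|z_t|\geq R/2$ until the next run starts, (\ref{e.grow}) proves the lemma.
\end{proof}

For a covering system, one jump is enough.

\begin{lem}\label{L10}
Let $r=\infty$. The following holds for every large enough $J'$, independently of $A$. Assume that $w_{t_0}$ is a jump, that (\ref{e.noise}) holds for $t>t_0$, and that, for all $t\geq t_0$ and $R\geq|z_{t_0}|e^{t-t_0}$,
\begin{equation}\label{e.esc2}
R\geq J'\bar\eta\,(t+1),\qquad A\lambda_t\Lambda(R)\geq J'.
\end{equation}
Then $|z_t|\to\infty$.
\end{lem}

\begin{proof}
If $w_{t_0},\ldots,w_{t-1}$ are jumps, then $|z_t|\geq|z_{t_0}|e^{t-t_0}$. Lemma \ref{L3}(c) and (\ref{e.esc2}) give $\lambda_t|\Delta_t|\geq J'|z_t|/C$. By (\ref{e.noise}) and (\ref{e.esc2}), Lemma \ref{L3}(d) applies and shows that $w_t$ is a jump.
\end{proof}

It remains to check the hypotheses of these two lemmas.

\begin{proof}[Proof of Theorem \ref{T1}(b)]
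Take $\Lambda=\Gamma$ and $t_0=0$, and let $\bar\eta\geq1$ bound the noises.

Let $r<\infty$. Choose $m=r$, $A=J'$, and any $x(0)\in\cC_1$ of large norm. All the pairs $(s,R)$ in Lemma \ref{L9} then have $R$ large and $s+1\leq\log R$. By (\ref{e.crit}), $\sigma_r\geq A^rR\geq J'R$. The other inequalities in (\ref{e.esc}) hold because
\[
\sigma_1/(s+1)\geq\Gamma(R)/(\log R)^2\to\infty,\qquad \sigma_{r-1}\leq(A\Gamma(R))^{r-1}=o(R).
\]

Let $r=\infty$. Put $R_*=eJ'\bar\eta$ and take any $x(0)\in\cC_1$ with $R_*<|x(0)|<2R_*$. By Lemma \ref{L3}(a) and (d), there is an $A\geq J'$ such that $w_0$ is a jump for all these initial vectors. If $R\geq|x(0)|e^t$, then $R\geq J'\bar\eta(t+1)$ and $\lambda_t(\log R)^\theta\geq1$. Thus (\ref{e.esc2}) holds and Lemma \ref{L10} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Here $\Lambda(R)=R^q$, $A=1$, and we take $\bar\eta=1$.

If $r<\infty$, let $m=\lfloor1/q\rfloor+1$, so that $2\leq m\leq r$ and $(m-1)q\leq1<mq$. Fix $t_0\geq P$ that starts a run and satisfies $\gamma_{t_0}\leq1/J'$. If $|z_{t_0}|$ is large, all the pairs $(s,R)$ in Lemma \ref{L9} have $R$ large and $s+1\leq\log R$. Then (\ref{e.esc}) holds, because
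\[
\sigma_1/(s+1)\geq R^q/(\log R)^2,\qquad \sigma_{m-1}\leq\gamma_{t_0}R,\qquad \sigma_m\geq R^{mq}/(\log R)^m.
\]
If $r=\infty$, take $t_0=P$. In the same way, (\ref{e.esc2}) holds if $|z_{t_0}|$ is large.

Given the signs, (\ref{e.w}) defines a continuous map from the noises up to any time $T$ to the components $(w_{k,t}:t\leq T,\ k\in S_t)$. The map is onto, since one can solve for the noises in chronological order. The noises being Gaussian, every nonempty open set of such components has positive probability. Every agent belongs to some $S_t$ with $t<P$. Hence, with positive probability, $z_{t_0}$ is in $\cC_1$ and as large as required and, when $r=\infty$, $w_{t_0}$ is a jump.

The later noises are independent of this event, and they all satisfy (\ref{e.noise}) with positive probability. On the intersection, Lemma \ref{L9} or Lemma \ref{L10} gives $|z_t|\to\infty$, and hence $|x(t)|\to\infty$.
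\end{proof}

\end{document}
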